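# Distorted environments of finite-batch temporal difference learning for stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic equations for reinforcement learning in stochastic games can be obtained by averaging temporal difference errors over a batch of $K$ interactions and letting $K$ grow without bound. For $K=1$ the same rule is ordinary temporal difference learning. One might expect the batch sizes in between to add only noise.

We show that they also change the environment that the agents learn, and we determine the closed convex hull of all possible distortions. In particular, an outcome of probability $p$ is perceived with probability at most $p\log(1/p)/(1-p)$, and this bound is sharp over environments and batch sizes. For every $K\ge2$ there are rewards for which a single Q learner betting on fair coin tosses almost surely fails to converge under learning rates $n^{-\kappa}$, $1/2<\kappa<1$, although it converges for $K=1$. In other environments the mean dynamics have a stable rest point that earns an arbitrarily small share of the optimal reward, even for batches exponentially long in the intensity of choice. Omitting the last visit to each repeatedly visited state-action pair, a device known from sequential sampling, restores single-agent convergence.

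## I. Introduction

Reinforcement learning [1] is often studied by replacing its random updates with deterministic equations. For repeated normal form games this leads to replicator-type dynamics [2–4]. Galla [5] connected the two descriptions through batches of interactions, with the batch size controlling the strength of the noise.

Barfuss, Donges and Kurths [6] carried the batch construction over to environments with several states. Their agents interact $K$ times and then update each state-action pair by the average temporal difference error over its visits. They compare the cases $K=1$ and $K=\infty$, and anticipate that the stochastic equations differ from their limit by a noise term. Later work has supplied an algorithm that approaches their equations for large batches [7] and a conservation law for the actor-critic limit [8].

In statistics, averages over a random number of observations are known to be biased. Glynn and Heidelberger [9] gave exact expressions and large-budget expansions for simulations with a time budget. Unbiased alternatives appear there and in the work of Pathak [10]. Miller and Sanjurjo [11] found such a bias in the outcomes that follow streaks of coin tosses. General adaptive stopping admits bounds in terms of an effective sample size [12], and related biases affect value estimates for a fixed policy [13,14]. To our knowledge, the sharp worst case of the time-budget bias has not been determined. Nor has its effect on batch learners, whose behavior determines the bias and is in turn changed by it.

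We therefore ask which environment an agent learns when $1<K<\infty$. The answer is a distorted environment that depends on the agent's own behavior. We find the exact limits of this distortion and show that it can destroy convergence and create stable, nearly worthless behavior.

Section II fixes the notation. Section III derives the perceived environment, its limits, its nearly pure rest points and a correction. Section IV treats three example environments, and Sec. V discusses the results. Technical proofs are collected in the appendices.

## II. Preliminaries

### A. Multiagent Markov environments

We use the setting of Ref. [6], with $N$ agents, $Z$ states and $M$ actions. The joint action $\mathbf a$ moves the environment from $s$ to $s'$ with probability $T_{s\mathbf as'}$ and pays agent $i$ the reward $R^i_{s\mathbf as'}$. Agent $i$ chooses action $a$ in state $s$ with probability $X^i_{sa}$. All environments are *ergodic*, meaning that the state chain is irreducible and aperiodic under fully mixed behavior profiles $\mathbf X$. Its stationary distribution is $\sigma$.

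A *visit* to $(s,a)$ is a step at which the state is $s$ and agent $i$ plays $a$. Its *outcome* $y=(\mathbf a^{-i},s')$ has the law

$$P(y)=\mathbf X^{-i}_{s\mathbf a^{-i}}\,T_{sa\mathbf a^{-i}s'}.$$

We suppress the indices $i,s,a$ and write $Pf=\sum_yP(y)f(y)$. The norm $\|\cdot\|$ is the maximum norm.

### B. Batch learning

Agents hold value estimates $Q^i_{sa}$ and play $X^i_{sa}\propto\exp(\beta Q^i_{sa})$, with intensity of choice $\beta>0$. For a discount factor $\gamma\in[0,1)$, the Q learning target is

$$f_Q(y)=(1-\gamma)R^i_{sa\mathbf a^{-i}s'}+\gamma\max_bQ^i_{s'b}.$$

Behavior is frozen during each batch of $K$ consecutive steps. If $(s,a)$ is visited $\nu\ge1$ times in batch $n$, with outcomes $Y_1,\dots,Y_\nu$, then

$$Q^i_{sa}(n+1)=Q^i_{sa}(n)+\alpha_nD^i_{sa}(n),\qquad D^i_{sa}=\frac1\nu\sum_{j=1}^\nu f_Q(Y_j)-Q^i_{sa}.\tag{1}$$

Unvisited pairs have $D^i_{sa}=0$. For learning rates $\alpha_n\in[0,1]$, we always have $\|Q(n)\|\le\max(\|Q(1)\|,\|R\|)$.

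This is the batch rule of Ref. [6]. After taking $K\to\infty$, that work also replaces the estimates inside the target by exact values. We keep the estimates as dynamical variables.

## III. Finite batches

Define the *perceived law* $\hat P_K$ as the expected empirical distribution of $Y_1,\dots,Y_\nu$, given $\nu\ge1$. Unless stated otherwise, the batch starts from $\sigma$. The mean update defines the *finite-batch flow*

$$\dot Q^i_{sa}=v^i_{sa}\,\big(\hat P_Kf_Q-Q^i_{sa}\big),\tag{2}$$

where $v^i_{sa}=\Pr(\nu\ge1)>0$. Both $v$ and $\hat P_K$ depend on $\mathbf X$.

### A. The perceived environment

Let $L_j\ge1$ be the time from the $j$th visit to the next, and let $S_m=L_1+\dots+L_m$. By the strong Markov property the pairs $(Y_j,L_j)$ are independent and identically distributed. However, $L_j$ may depend on $Y_j$.

Suppose that $k$ steps of the batch remain at the first visit, including that visit. Then $\nu=\min\{m:S_m\ge k\}$. Let $P_k$ be the expected empirical distribution in this case.

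For $f$ with $Pf=0$, put $a_m=\mathbb E[f(Y_1);S_m<k]$. The event $\{\nu=m\}$ equals $\{S_{m-1}<k\}\setminus\{S_m<k\}$, and $Y_m$ is independent of $S_{m-1}$. Exchangeability therefore gives a form of the identity in Ref. [9],

$$P_kf=\sum_{m\ge1}\frac{(m-1)a_{m-1}-ma_m}{m}=-\sum_{m\ge1}\frac{a_m}{m+1}.\tag{3}$$

Next we average over the time of the first visit. Let $q_j$ be the stationary probability of no visit in $j$ consecutive steps. The first visit occurs at step $j\ge0$ with probability $q_j-q_{j+1}$. This is also the probability of a visit followed by $j$ steps without one, namely $\sigma_sX^i_{sa}\Pr(L>j)$. The conversion rule for finite batches is thus

$$\boxed{\ \hat P_K=\frac{\sum_{j=0}^{K-1}\Pr(L>j)\,P_{K-j}}{\sum_{j=0}^{K-1}\Pr(L>j)}\ }\tag{4}$$

We have $\hat P_1=P$. We also have $\hat P_K=P$ whenever $Y$ and $L$ are independent, which explains why Q learning shows no distortion in single-state games.

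Equation (4) also defines $\hat P_K$ at profiles that are not fully mixed. One starts from a forced visit, allows $L=\infty$, and uses independent copies of $(Y,L)$. This extension is continuous in $\mathbf X$ (Appendix A).

To take $K\to\infty$, put $h(y)=\Pr(L=\infty\mid Y=y)$, $\bar h=Ph$, and

$$\psi(p)=\sum_{m\ge1}\frac{(1-p)^{m-1}}{m+1}=\int_0^1\frac{z\,dz}{1-z+zp}.$$

If $\bar h=0$, then $P_k\to P$ by the law of large numbers. If $\bar h>0$, then $a_m\to-(1-\bar h)^{m-1}P(fh)$, with $|a_m|\le\|f\|(1-\bar h)^m$, so we may pass to the limit in Eq. (3). The weights in Eq. (4) are nonincreasing in $j$, so $\hat P_K$ has the same limit as $P_k$:

$$\hat P_\infty(y)=\begin{cases}P(y),&\bar h=0,\\ P(y)\big[1+\psi(\bar h)\,(h(y)-\bar h)\big],&\bar h>0.\end{cases}\tag{5}$$

The first case covers every fully mixed profile and recovers the conversion rule of Ref. [6]. The second shows that the limits of long batches and of pure behavior need not commute.

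### B. The limits of distortion

For a set $A$ of outcomes with $p=P(A)\in(0,1)$, define

$$P^A(y)=P(y)\big[1+\psi(p)(\mathbf 1_A(y)-p)\big],$$

and put $P^A=P$ if $p\in\{0,1\}$. By Eq. (5), this is the law perceived when sampling stops at the first outcome in $A$. It gives $A$ the probability

$$\varphi(p)=p+p(1-p)\psi(p)=\frac{p\log(1/p)}{1-p},$$

the familiar mean reciprocal of a geometric variable. These simple laws account for every possible distortion.

**Theorem 1.** *For every environment, profile, batch size and initial state distribution that permits a visit, the perceived law is a convex combination of the laws $P^A$. Conversely, for every $P$ and $A$ there is a single-agent environment in which $P^A$ is a limit of perceived laws at fully mixed profiles.*

*Consequently, for $P(A)=p\in(0,1)$ and every $f$,*

$$1-\varphi(1-p)\le\hat P_K(A)\le\varphi(p),\qquad|\hat P_Kf-Pf|\le c_*\sqrt{\operatorname{Var}_Pf},\tag{6}$$

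*where $c_*=\max_p\psi(p)\sqrt{p(1-p)}\approx0.5205$. These bounds are sharp over environments, profiles and batch sizes.*

*Proof.* For any initial distribution, the perceived law is a mixture of the $P_k$. By the separating hyperplane theorem, it suffices to show that $Pf=0$ implies

$$P_kf\le t:=\max_AP^Af.$$

Note that $t\ge0$.

*Step 1: from sets to functions.* Put $\chi=1/\psi$, extended continuously by $\chi(0)=0$. With $u=z/(1-z+zp)$ we have $\psi=\int u$, $\psi'=-\int u^2$ and $\psi''=2\int u^3$. The Cauchy–Schwarz inequality gives $2\psi'^2\le\psi\psi''$, so $\chi$ is increasing and concave.

By the definition of $t$, we have $P(f\mathbf 1_A)\le t\chi(P(A))$ for all $A$. Every function $h$ with values in $[0,1]$ is a mixture of indicators. Concavity therefore gives

$$P(fh)\le t\,\chi(Ph).\tag{7}$$

*Step 2: reduction to the number of visits.* Let $F_m=\Pr(S_m<k)$, so that $F_0=1$ and $F_k=0$. When $F_{m-1}>0$, define

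$$h_m(y)=1-\Pr(S_m<k\mid Y_1=y)/F_{m-1}.$$

The event $S_m<k$ implies $L_2+\dots+L_m<k$, which is independent of $Y_1$. Hence $0\le h_m\le1$. Moreover, $Ph_m=1-F_m/F_{m-1}$ and $-a_m=F_{m-1}P(fh_m)$. Equations (3) and (7) and Jensen's inequality yield

$$P_kf\le t\,\Lambda\,\chi(\Gamma/\Lambda),\qquad\Lambda=\sum_{m\ge1}\frac{F_{m-1}}{m+1},\qquad\Gamma=\sum_{m\ge1}\frac{F_{m-1}-F_m}{m+1}.\tag{8}$$

*Step 3: $F_m^{1/m}$ is nonincreasing.* This fact is due to Esary, Marshall and Proschan [15], and we recall the argument. Write $F_m(x)=\Pr(S_m<x)$. Clearly $F_2(x)\le F_1(x)^2$. For $m\ge2$, induction gives

$$F_{m+1}(x)=\mathbb EF_m(x-L)\le F_m(x)^{1/m}\,\mathbb E\big[F_m(x-L)^{1-1/m}\big]\le F_m(x)^{1/m}\,\mathbb EF_{m-1}(x-L).$$

The right side equals $F_m(x)^{1+1/m}$.

*Step 4: comparison with a geometric law.* Since $1/2\le\Lambda<\infty$, there is $p\in(0,1]$ with $\psi(p)=\Lambda$. For $d_m=F_m-(1-p)^m$, this says that $\sum_{m\ge1}d_m/(m+2)=0$.

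By Step 3, there is $m_0\ge1$ such that $d_m\ge0$ for $m<m_0$ and $d_m\le0$ for $m\ge m_0$. Summation by parts gives

$$p\psi(p)-\Gamma=\sum_{m\ge1}\frac{d_m}{(m+1)(m+2)}\ge\frac1{m_0+1}\sum_{m\ge1}\frac{d_m}{m+2}=0.$$

Thus $\Gamma/\Lambda\le p$, and Eq. (8) gives $P_kf\le t\psi(p)\chi(p)=t$.

*Step 5: the converse.* Take a state $s$ and one further state for each $y$ with $P(y)>0$. Action 1 leads from $s$ to $y$ with probability $P(y)$. From $y$ it stays in place if $y\in A$ and returns to $s$ otherwise. Action 2 always leads to $s$. At the profile that always plays action 1 we have $h=\mathbf 1_A$, so $\hat P_\infty=P^A$. Continuity in $\mathbf X$ at each $K$ proves the converse.

*Step 6: the bounds.* For a set $A'$ of probability $p'\in(0,1)$,

$$P^{A'}(A)-p\le\psi(p')\,[\min(p,p')-pp'].$$

Since $p'\psi(p')$ increases and $(1-p')\psi(p')$ decreases, the right side is largest at $p'=p$. This gives the upper bound on $\hat P_K(A)$, and complementation gives the lower one. The variance bound follows from $P^Af-Pf=\psi(p)\operatorname{Cov}_P(f,\mathbf 1_A)$. Step 5, with $f=\mathbf 1_A$, gives sharpness. ∎

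Rare events can thus be overweighted by a factor of order $\log(1/p)$, and by no more. The upper and lower bounds use only that the pairs $(Y_j,L_j)$ are independent and identically distributed. They therefore also apply to the streak statistic of Ref. [11]. For a fair coin, the expected share of heads following a streak of heads is at least $1-\log2$, for every streak length and sequence length.

### C. Nearly pure rest points

Fix a pure profile $\mathbf X^\circ$ with actions $a^\circ(i,s)$. The *margin* of $Q$ is

$$\operatorname{mar}(Q)=\min_{i,\,s,\,a\ne a^\circ(i,s)}\big(Q^i_{sa^\circ(i,s)}-Q^i_{sa}\big).$$

For $1\le K\le\infty$, let $Q^K$ be the values of $\mathbf X^\circ$ in the environment perceived under $\mathbf X^\circ$. That is, $Q^K$ is the fixed point of the $\gamma$-contraction

$$\mathcal B^\circ(Q)^i_{sa}=\sum_y\hat P_K(y;\mathbf X^\circ)\Big[(1-\gamma)R^i_{sa\mathbf a^{-i}s'}+\gamma Q^i_{s'a^\circ(i,s')}\Big].$$

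Then $Q^K\to Q^\infty$, which Eq. (5) makes explicit. The condition $\operatorname{mar}(Q^1)>0$ says that $\mathbf X^\circ$ is a strict equilibrium of the true game. Batch learners are governed by the perceived game instead.

**Theorem 2.** *Fix the environment, $\gamma$, $\mathbf X^\circ$ and $\Delta>0$. There are constants $C,\beta_0$ such that the following holds for all $\beta\ge\beta_0$ and $K\le e^{\beta\Delta/8}$.*

*(a) If $\operatorname{mar}(Q^K)\ge\Delta$, then the flow (2) has an asymptotically stable rest point within $Ce^{-\beta\Delta/4}$ of $Q^K$.*

*(b) Every rest point with margin at least $\Delta$ lies within $Ce^{-\beta\Delta/4}$ of $Q^K$.*

The proof is given in Appendix A.

### D. Removing the distortion

Replace the plain average of $m$ targets in Eq. (1) by $\sum_jw_{mj}f_Q(Y_j)$, where the weights are fixed and nonnegative and $\sum_jw_{mj}=1$. That omitting the last observation removes the bias is known [9,10]. Within this class it is the only remedy.

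**Theorem 3.** *For a given $K$, the perceived law equals $P$ in all environments and at all fully mixed profiles if and only if $w_{mm}=0$ for $2\le m\le K$. With such weights and $\alpha_n=n^{-\kappa}$, $1/2<\kappa\le1$, a single Q learner converges almost surely to the optimal state-action values.*

*Proof.* On $\{\nu=m\}$ the first $m-1$ outcomes are exchangeable. With $k$ steps remaining at the first visit, the bias is therefore

$$\sum_{m=2}^kw_{mm}\,\mathbb E[f(Y_m)-f(Y_1);\nu=m].$$

This proves sufficiency for every initial distribution.

For necessity, take two states $s,s'$. Action 1 moves from $s$ to $s'$ with probability $p$ and otherwise leaves the state unchanged. Action 2 leads to $s$. By continuity we may use the profile that always plays action 1. The bias in the perceived probability of leaving $s$ is then

$$\sum_{m=2}^Kw_{mm}\,p(1-p)^{m-1}\,\frac{1+p(K-m)}{1+p(K-1)}.$$

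For $0<p<1$ it vanishes only if all these weights do. Convergence is proved in Appendix C. ∎

## IV. Application to example environments

### A. Betting on a fair coin

Consider one agent, two states and two actions. The next state is always decided by a fair coin. Put $\zeta=1$ if the state changes and $\zeta=-1$ otherwise, and let

$$(1-\gamma)R_{sas'}=c_a+r_a\zeta,\qquad(c_1,r_1)=(0,r),\qquad(c_2,r_2)=(c,-\ell r).$$

Each action is a fair bet plus a constant payment, and the agent has no influence on the environment.

**Theorem 4.** *For every $K\ge2$, $\gamma\in[0,1)$ and $\beta>0$, there are $c,\ell,r$ with the following properties.*

*(a) The flow (2) has exactly one rest point, and all four eigenvalues there have positive real part. The flow has a nonconstant periodic orbit.*

*(b) For $\alpha_n=n^{-\kappa}$ with $1/2<\kappa<1$ and any initial condition, almost surely neither $Q(n)$ nor $\mathbf X(n)$ converges under the rule (1).*

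For $K=1$ the same learner converges, by Theorem 3.

*Proof of (a).* We compute the flow, choose the rewards, and then examine the rest points.

*The flow.* If $X_{sa}=x$, the visit indicators $I_0,\dots,I_{K-1}$ are independent with mean $\mu=x/2$. Hence $v(x)=1-(1-\mu)^K$.

Given all indicators, the mean of $\zeta$ at a visit at step $j\le K-2$ is $(\mu-I_{j+1})/(1-\mu)$. At step $K-1$ it is zero. Given $\nu\ge1$, the visits are placed uniformly, so the batch average of $\zeta$ has mean

$$\frac{\mu(K-1)-(\nu-1)}{K(1-\mu)}.$$

Using $\mathbb E[\nu\mid\nu\ge1]=K\mu/v$, we obtain a version of the closed formula of Ref. [11],

$$\hat P_K\zeta=\eta(x):=\frac1K-\Big[\sum_{j=0}^{K-1}(1-x/2)^{-j}\Big]^{-1}.$$

On $[0,1]$ we have $0\le\eta\le1/2$ and $\eta'>0$. The more often the agent plays an action, the more it expects that action to change the state.

Put $V_s=\max_aQ_{sa}$, $\bar V=(V_1+V_2)/2$ and $u_s=V_s-\bar V$. Since $V_{s'}=\bar V-\zeta u_s$, the flow is

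$$\dot Q_{sa}=v(X_{sa})\big[c_a+(r_a-\gamma u_s)\,\eta(X_{sa})+\gamma\bar V-Q_{sa}\big].\tag{9}$$

*The rewards.* Choose $\ell$ with $\ell\min\eta'-\max\eta'\ge1$. Because $v(0)=0$, we can then choose $x_*\in[3/4,1)$ with

$$v(x_*)\,\eta'(x_*)>\ell\,v(1-x_*)\,\eta'(1-x_*).\tag{10}$$

For each $r>0$, choose $c$ so that

$$G(x)=r\eta(x)+\ell r\eta(1-x)-c-\beta^{-1}\log\frac{x}{1-x}$$

vanishes at $x_*$. Note that $G'\le-r$.

*Uniqueness.* At a rest point, $x_s=X_{s1}$ satisfies

$$G(x_s)=\gamma u_s\,[\eta(x_s)-\eta(1-x_s)].\tag{11}$$

By symmetry we may assume $u:=u_1=-u_2\ge0$. Suppose that $u>0$. Comparing signs in Eq. (11) gives $1/2<x_1\le x_*$, so $V_1=Q_{11}$. Equation (9) then gives

$$V_1-\gamma\bar V\le r\eta(x_*),\qquad V_2-\gamma\bar V\ge r\eta(x_2).$$

Hence $0<2u\le r[\eta(x_*)-\eta(x_2)]$, which implies $x_2<x_*$ and $u\le r/4$.

Now $G(x_2)>0$, so Eq. (11) forces $x_2<1/2$. But then $G(x_2)>r/4$, whereas the right side of Eq. (11) is at most $r/8$. This contradiction shows that $u=0$. Therefore $x_1=x_2=x_*$ and $\bar V=r\eta(x_*)/(1-\gamma)$, which determine exactly one rest point $Q^*$.

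*Instability.* The flow is smooth near $Q^*$, because action 1 is strictly preferred there. Its Jacobian splits into perturbations that are even and odd under exchange of the states. Both blocks have the form

$$\begin{pmatrix}v(x_*)&0\\0&v(1-x_*)\end{pmatrix}\begin{pmatrix}\theta_1-1+e_1&-\theta_1\\ \theta_2+e_2&-\theta_2-1\end{pmatrix},$$

where

$$\theta_1=\beta x_*(1-x_*)\,r\,\eta'(x_*)\ <\ \theta_2=\beta x_*(1-x_*)\,\ell r\,\eta'(1-x_*).$$

In the even block, $e_1=e_2=\gamma$. In the odd block, $e_1=-\gamma\eta(x_*)$ and $e_2=-\gamma\eta(1-x_*)$.

In both cases $1-e_1\ge1-e_2>0$. The second matrix therefore has determinant

$$(1-e_1)(1+\theta_2)-(1-e_2)\theta_1>0.$$

By Eq. (10), both blocks have positive trace once $r$ is large, and we fix such an $r$. All eigenvalues then have positive real part.

Finally, the plane $Q_{1a}=Q_{2a}$ is invariant, its forward orbits are bounded, and its only rest point is a source. The Poincaré–Bendixson theorem supplies a periodic orbit. ∎

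Part (b) is proved in Appendix B.

### B. A distant resource

Consider one agent with the actions *stay* and *go* in states $0,\dots,\ell$, and let $0<\gamma<1$.

- Staying leaves the state unchanged. It pays $c\in(0,1)$ in state $0$ and nothing elsewhere.
- Going from $s<\ell$ pays nothing and leads to $s+1$.
- Going in state $\ell$ pays $1$. It leads to state $0$ with probability $p$ and otherwise remains in $\ell$.

Let $\mathbf X^\circ$ stay in state $0$ and go elsewhere. The only random transition is the exit from $\ell$. By Eq. (5), its perceived probability $\hat p$ tends to $\varphi(p)$ as $K\to\infty$.

The perceived state values are $V_0=c$ and

$$V_s=\gamma^{\ell-s}\,\frac{1-\gamma+\gamma\hat pc}{1-\gamma+\gamma\hat p}\qquad(s\ge1).$$

Staying in a state $s\ge1$ is strictly worse than going. The margin is thus positive exactly when $c>\gamma V_1$, that is, when

$$c>\frac{\gamma^\ell}{1+\hat p\,(\gamma+\dots+\gamma^\ell)}.\tag{12}$$

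If the opposite strict inequality holds with the true $p$, then always going is optimal. Its average reward is $1/(1+p\ell)$.

Given $\epsilon\in(0,1/2)$, take $c=\epsilon/2$. Since $\varphi(p)/p\to\infty$ as $p\to0$, we can arrange that $p\ell<\epsilon$ and $\varphi(p)\ell>1/c$. For $\gamma$ close to one, Eq. (12) then holds with $\varphi(p)$ and is reversed with $p$. The average reward is continuous at $\mathbf X^\circ$, whose only recurrent state is $0$. Theorem 2(a) gives the following.

**Corollary 5.** *For every $\epsilon>0$ there are a single-agent environment with rewards in $[0,1]$, a discount factor and constants $K_0,\beta_0,\delta>0$ with the following property. Optimal behavior has average reward at least $1-\epsilon$. Yet for all $\beta\ge\beta_0$ and $K_0\le K\le e^{\delta\beta}$, the flow (2) has an asymptotically stable rest point with average reward at most $\epsilon$.*

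This error sustains itself. A resource that is rarely visited appears short-lived, and so it continues to be rarely visited.

### C. Two-state Prisoner's Dilemma

We finally consider a variant of the games with environmental feedback in Refs. [8,16], with $0<\gamma<1$. In the prosperous state, cooperating costs $c>0$ and gives the other agent $b>c$. Any defection degrades the environment. In the degraded state, cooperating still costs $c$ but gives nothing, and recovery occurs with probability $p\in(0,1)$ regardless of the actions.

Let $\mathbf X^\circ$ cooperate only in the prosperous state. An agent that defects in the degraded state perceives a recovery probability $\hat p\ge p$, which tends to $\varphi(p)$. For example, $\varphi(0.05)\approx0.158$.

The perceived values of the two states are

$$V_1=b-c,\qquad V_2=\frac{\gamma\hat p\,V_1}{1-\gamma+\gamma\hat p}.$$

Actions outside $\mathbf X^\circ$ have $L=\infty$ and are perceived correctly, so cooperating in the degraded state is strictly worse than defecting. The margin is therefore positive exactly when $V_1>(1-\gamma)b+\gamma V_2$. This simplifies to

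$$b/c>1/\gamma+\hat p.$$

Suppose that $1/\gamma+p<b/c<1/\gamma+\varphi(p)$. Then $\mathbf X^\circ$ is a strict equilibrium of the true game. Nevertheless, for any fixed $\Delta>0$ and all large $\beta$ and $K$ with $K\le e^{\beta\Delta/8}$, Theorem 2(b) shows that no rest point prefers it by the margin $\Delta$. Rest points at which the agents are nearly indifferent are not excluded.

## V. Discussion

The two ends of the batch size range considered in Ref. [6] both give each outcome its true weight. In between, an outcome that delays the next visit reduces the number of samples and so increases its own weight. Theorem 1 determines how far this effect can go, whatever the size or mixing time of the environment.

Because return times depend on behavior, the distortion feeds back into learning. It can produce oscillations with a single agent and a vanishing learning rate. It can also make the batch size needed to remove a spurious stable rest point grow exponentially with $\beta$. Theorem 3 removes the distortion at the cost of at most one sample per state-action pair and batch.

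The bounds of Theorem 1 also apply to actor-critic targets and, with the next action included in the outcome, to SARSA targets. Our dynamical results concern Q learning only. Theorem 2 and its applications describe the mean flow, and we have not estimated how long a learner with a constant learning rate remains near those rest points. The rewards in Theorem 4 depend on $K$, $\gamma$ and $\beta$, and the case $\alpha_n=1/n$ of that theorem remains open.

## Appendix A: Proof of Theorem 2

Constants in this appendix depend only on the environment, $\gamma$ and $\Delta$.

Start two trajectories from a forced visit, under profiles $\mathbf X$ and $\mathbf X'$. Their first $K$ steps can be coupled to agree except with probability $O(K\|\mathbf X-\mathbf X'\|)$. The quantities $P_k(y)$ for $k\le K$ and $\Pr(L>j)$ for $j<K$ are expectations of $[0,1]$-valued functions of these steps. The denominator in Eq. (4) is at least one, and the ratio is at most one. Hence

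$$\|\hat P_K(\mathbf X)-\hat P_K(\mathbf X')\|=O(K^2\|\mathbf X-\mathbf X'\|).\tag{A1}$$

Let $\mathcal B(Q)$ have the components $\hat P_Kf_Q$, evaluated at $\mathbf X(Q)$. Its fixed points are the rest points of the flow. Consider the convex set

$$U=\{Q:\operatorname{mar}(Q)\ge\Delta/2,\ \|Q\|\le\|R\|+\Delta\}.$$

On $U$, the maxima in $f_Q$ are attained at the actions $a^\circ$. Moreover, $\mathbf X(Q)-\mathbf X^\circ=O(e^{-\beta\Delta/2})$, with derivative $O(\beta e^{-\beta\Delta/2})$. Since $K^2\le e^{\beta\Delta/4}$, Eq. (A1) gives on $U$, for $\beta\ge1$,

$$\|\mathcal B-\mathcal B^\circ\|=O(e^{-\beta\Delta/4}),\qquad\operatorname{Lip}(\mathcal B-\mathcal B^\circ)=O(\beta e^{-\beta\Delta/4}).\tag{A2}$$

Every rest point satisfies $\|Q\|\le\|R\|$. If it lies in $U$, then

$$(1-\gamma)\|Q-Q^K\|\le\|\mathcal B(Q)-\mathcal B^\circ(Q)\|.$$

This proves (b).

For (a), the ball of radius $\Delta/4$ around $Q^K$ lies in $U$. For large $\beta$, Eq. (A2) shows that $\mathcal B$ is a contraction of this ball into itself. Its fixed point obeys the distance estimate just proved. The Jacobian of the flow there is $\operatorname{diag}(v)(\mathcal B'-I)$, and all absolute row sums of $\mathcal B'$ are below one. Gershgorin's theorem places all eigenvalues in the open left half-plane. ∎

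## Appendix B: Proof of Theorem 4(b)

### 1. Removing the dependence between batches

Let $s_n$ be the first state of batch $n$, and let $\mathcal F_n$ be the history up to that state. Write $g(Q)$ for the right side of Eq. (9), $g(Q,s)$ for the mean of $D$ when the batch starts in $s$, and $d(Q,s)=g(Q,s)-g(Q)$. These functions are Lipschitz on bounded sets. Put

$$z_n=Q(n)-Q^*+\alpha_nd(Q(n),s_n),$$

$$\xi_n=D(n)-g(Q(n),s_n)+d(Q(n),s_{n+1}).$$

The state $s_{n+1}$ is uniform and independent of $\mathcal F_n$. Thus $\xi_n$ is a bounded martingale difference, and

$$z_{n+1}=z_n+\alpha_n\big[g(Q^*+z_n)+\xi_n\big]+O(\alpha_n^2).\tag{B1}$$

Since $\kappa>1/2$, the series $\sum\alpha_n\xi_n$ converges almost surely. Since $\sum\alpha_n=\infty$, any limit of $Q(n)$ must be a zero of $g$, and hence equal to $Q^*$.

### 2. Escape from the rest point

Compare two batches in which the state never changes, one using only action 1 and the other only action 2. Both have probability bounded below. At $Q^*$, their values of $\xi_n$ differ by $r(1+\eta(x_*))$ in the component $(s_n,1)$. Hence $\mathbb E[\|\xi_n\|^2\mid\mathcal F_n]$ is bounded below near $Q^*$.

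As $Q^*$ is a source, Lyapunov's theorem provides a positive definite quadratic form $W$ such that $\nabla W(z)\cdot g(Q^*+z)$ is at least a positive multiple of $W(z)$ near zero. Write $W_n=W(z_n)$. Expanding with Eq. (B1), we find $\rho,c_0,C_0>0$ such that, for $\|z_n\|\le\rho$ and large $n$,

$$\mathbb E[W_{n+1}-W_n\mid\mathcal F_n]\ge c_0\alpha_n(W_n+\alpha_n),\qquad(W_{n+1}-W_n)^2\le C_0\alpha_n^2(W_n+\alpha_n^2).$$

Here the remainder in Eq. (B1) contributes $O(\rho\alpha_n^2+\alpha_n^3)$, which the variance term absorbs for small $\rho$ and large $n$.

Put $C_1=2C_0+2$, $\lambda=\max(1,4C_1/c_0)$ and $H_n=W_n+\lambda\alpha_n$. Because $\kappa<1$, we have $\alpha_n-\alpha_{n+1}=o(\alpha_n^2)$. For large $n$, the two estimates therefore also hold for $H_{n+1}-H_n$, with constants $c_0/2$ and $C_1$. In particular, $|H_{n+1}-H_n|\le H_n/2$.

Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, together with $H_n\ge\lambda\alpha_n$, we get

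$$\mathbb E\Big[\log\frac{H_{n+1}}{H_n}\,\Big|\,\mathcal F_n\Big]\ge\Big(\frac{c_0}2-\frac{C_1}\lambda\Big)\frac{\alpha_n(W_n+\alpha_n)}{H_n}\ge\frac{c_0}{4\lambda}\,\alpha_n.$$

For a large $n_1$, let $\tau$ be the first $n\ge n_1$ with $\|z_n\|>\rho$. The variables $\log H_n$ are uniformly bounded above, and $\log H_{n_1}\ge\log(\lambda\alpha_{n_1})$. Summing the last inequality up to $\tau$ gives $\mathbb E\sum_{n_1\le n<\tau}\alpha_n<\infty$, so $\tau$ is finite almost surely. As $n_1$ was arbitrary, $Q(n)$ almost surely does not converge to $Q^*$, and so it does not converge at all.

### 3. The behavior profile

Suppose that $\mathbf X(n)\to\mathbf X'$ along a sample path. The limit is fully mixed, since $Q(n)$ is bounded. Let $\tilde g$ be the vector field (2) with behavior frozen at $\mathbf X'$. Its target map is a $\gamma$-contraction. The maximum distance to the fixed point therefore decays at rate at least $(1-\gamma)\min v$, so this point is globally asymptotically stable.

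The Kushner–Clark lemma [17] states that a bounded sequence with increments $\alpha_n[\tilde g+\xi_n+o(1)]$ converges to such a point, provided that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum\alpha_n\xi_n$ converges. It applies pathwise to Eq. (B1). Thus $Q(n)$ would converge, which has probability zero. ∎

## Appendix C: Convergence of the corrected learner

Tsitsiklis [18, Theorem 3] proves almost sure convergence of the coordinatewise iteration

$$Q(n+1)=Q(n)+\tilde\alpha(n)\big[\mathcal B(Q(n))-Q(n)+\xi(n)\big]$$

to the fixed point of a maximum-norm contraction $\mathcal B$. It suffices that the noise is bounded and conditionally centered, and that each coordinate has adapted steps in $[0,1]$ with $\sum\tilde\alpha=\infty$ and $\sum\tilde\alpha^2$ bounded by a constant.

Let $\mathcal B$ be the Bellman optimality operator, and let $v_{sa}(n)$ be the conditional probability that batch $n$ visits $(s,a)$. By Sec. III D,

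$$\mathbb E[D_{sa}(n)\mid\mathcal F_n]=v_{sa}(n)\,\big[\mathcal B(Q(n))-Q(n)\big]_{sa}.$$

Take $\tilde\alpha_{sa}(n)=\alpha_nv_{sa}(n)$. The estimates stay bounded, so all action probabilities are bounded below. Hence $v_{sa}(n)$ is either zero or bounded below, and the corresponding noise is bounded.

By irreducibility, any $Z$ consecutive batches visit $(s,a)$ with conditional probability bounded below. Since $\alpha_n$ is decreasing and not summable, Lévy's extension of the Borel–Cantelli lemma gives $\sum_n\tilde\alpha_{sa}(n)=\infty$ almost surely. The theorem therefore applies. ∎
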